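\documentclass[leqno,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\def\ball{{I\kern -.35em B}}
\def\tto{\rightrightarrows}
\def\bx{\bar x}
\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\dist{\mathop{\rm dist}\nolimits}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{On optimality of the Josephy--Newton method\\ for generalized equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how accurately a generalized equation
\[
0\in f(x)+F(x)
\]
can be solved by means of linearized inclusions $0\in Ax+b+F(x)$, the subproblems from which the Josephy--Newton and Josephy--Halley methods are built. A method may know $f$ completely, keep all past information, and solve any finite number of inclusions in parallel. Under Kantorovich-type assumptions in Banach spaces, we prove that the least worst-case error of a deterministic method after $k$ rounds is exactly the error of the $k$-th Newton iterate for the scalar majorant function. Hence the Josephy--Newton method is optimal at every step, including the constant, and higher derivatives cannot improve it. The lower bound holds already for a polynomial $f$ and a linear $F$. We also show that order two per inclusion cannot be exceeded on the real line, and that the complexity of strongly monotone problems in Hilbert spaces is $\Theta\big((\ell R/\mu)^{2/5}\big)+\log_2\log_2(\mu/(\ell\varepsilon))$.
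\end{abstract}

\section{Introduction}

Newton's method doubles the number of correct digits at the price of one linear equation. Halley's method triples it, using the second derivative and two linear equations. Both methods extend to \emph{generalized equations}, that is, to the problem of finding $x\in X$ such that
\begin{equation}\label{eqGE}
0\in f(x)+F(x),
\end{equation}
where $X$ and $Y$ are Banach spaces, $f:X\longrightarrow Y$ is smooth, and $F:X\tto Y$ is set-valued. This model covers variational inequalities, complementarity problems, and optimality systems \cite{Robinson,DR}.

The extension of Newton's method, due to Josephy \cite{Josephy}, reads
\begin{equation}\label{eqNewton}
0\in f(x_k)+f'(x_k)(x_{k+1}-x_k)+F(x_{k+1}),\quad\text{for}\quad k=0,1,2,\dots
\end{equation}
Cubic convergence can be obtained by replacing the linear model with the quadratic Taylor polynomial \cite{GHP}, but the subproblem is then nonlinear. Roubal and Valdman \cite{RV} avoided this by the \emph{Josephy--Halley method}
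\begin{equation}\label{eqHalley}
\left\lbrace\begin{aligned}
0&\in f(x_k)+f'(x_k)(u_{k+1}-x_k)+F(u_{k+1}),\\
0&\in f(x_k)+\big(f'(x_k)+\tfrac12f''(x_k)(u_{k+1}-x_k)\big)(x_{k+1}-x_k)+F(x_{k+1}),
\end{aligned}\right.
\end{equation}
for which they gave local and semilocal results on cubic convergence.

The schemes \eqref{eqNewton} and \eqref{eqHalley} use $F$ only through \emph{linearized inclusions}
\begin{equation}\label{eqQuery}
0\in Ax+b+F(x),
\end{equation}
where $A$ is a bounded linear operator and $b\in Y$. The same is true of chord, secant and multipoint schemes, and of splitting methods based on the resolvent of $F$. In applications, \eqref{eqQuery} is a quadratic program, a linear complementarity problem, or a linear boundary value problem, and solving it is often the main cost. This raises two questions. Can the predictor in \eqref{eqHalley} be dropped, perhaps by using earlier iterates or more derivatives? More generally, what is the best accuracy that $k$ linearized inclusions can give?

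Our aim is to answer the second question exactly. Let $h$ be a Kantorovich majorant function, let $\bar t$ be its smallest positive root, and let $(t_k)$ be the Newton sequence for $h$. It is known that the error of \eqref{eqNewton} after $k$ steps is at most $\bar t-t_k$. We construct one polynomial mapping $f$ for which
\[
\inf_{\text{methods}}\ \sup_F\ \big(\text{error after $k$ rounds of inclusions}\big)=\bar t-t_k\quad\text{for each}\quad k\in\N_0 .
\]
The infimum is over all deterministic methods, which may use $f$ in any way. The reason is that a linear operator can multiply an unknown vector by known ones, but it cannot multiply the unknown vector by itself.

Sharpness of the Kantorovich bound for Newton's method itself is classical \cite{GT,PP}. The extremal problem there is the scalar equation $h(t)=0$, which other methods solve faster. Lower bounds valid for whole classes of methods usually count evaluations of the mapping and its derivatives. This is so in the theory of maximal order \cite{BWW,KT,Castro}, in convex optimization \cite{NY,ASS}, for fixed points \cite{JR}, and in the recent determination of the higher-order complexity of monotone problems \cite{JY,Z1,Z2}. These bounds do not apply to our question. If their hard mapping is taken as $f$, the method knows it. If it is taken as $F$, a single inclusion solves the problem. The difficulty therefore has to come from the interaction of $f$ and $F$.

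Two ideas in our proofs come from elsewhere. One is the resisting oracle of Nemirovsky and Yudin \cite{NY}, which builds the problem while the method runs. The other is the description of Newton iterates by the Strahler number of trees \cite{EKL}, which suggested the levels used in Section~4.

The paper is organized as follows. Section~2 defines the class of methods and recalls the tools we need.

In Section~3 we study the local order. On the real line, for every nonaffine $f$ with $f'>0$, no method has order above two per inclusion. In particular, the predictor in \eqref{eqHalley} cannot be dropped.

Section~4 contains the main result, the exact semilocal bound stated above.

In Section~5 we allow a distant starting point and find the number of inclusions needed for strongly monotone problems in Hilbert spaces.

\section{Preliminaries}

All Banach spaces are real. A complex Hilbert space is regarded as a real Banach space when needed, and its inner product is linear in the first argument. We write $\ball_X[x,r]$ for the closed ball, $\mathcal L(X,Y)$ for the space of bounded linear operators, $l^2$ for the real sequence space with the standard basis $(e_i)$, and $s_+:=\max\{s,0\}$. The solution set of \eqref{eqGE} is denoted by $S(F)$.

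\begin{definition}\label{defMethod}
Let $f:X\longrightarrow Y$ and $x_0\in X$ be given. A \emph{linearization method} announces a point $z_0\in X$ and then works in rounds $k=1,2,\dots$ In round $k$ it selects finitely many pairs $(A,b)\in\mathcal L(X,Y)\times Y$, receives for each of them the set of all solutions of \eqref{eqQuery}, and announces a point $z_k\in X$. The pairs and the points are arbitrary functions of $f$, $x_0$, and the sets received so far. The method is \emph{sequential} if it selects one pair in each round.
\end{definition}

No continuity or computability of these functions is required, and they may depend on the constants in our assumptions. One iteration of \eqref{eqNewton} takes one round, and one iteration of \eqref{eqHalley} takes two. Methods that use other information on $F$, such as its coderivatives, are not covered.

Let $X$ be a Hilbert space and $\mu\ge0$. A mapping $F:X\tto X$ is \emph{$\mu$-monotone} if $\langle y-y',x-x'\rangle\ge\mu\|x-x'\|^2$ whenever $y\in F(x)$ and $y'\in F(x')$. It is \emph{monotone} if this holds with $\mu=0$, and \emph{strongly monotone} if it holds with some $\mu>0$. We use the following standard facts \cite{BC}. A monotone $F$ is maximal monotone if and only if $I+F$ is surjective. A continuous monotone mapping from $X$ to $X$ is maximal monotone. If $\varphi:X\longrightarrow X$ is continuous and $\mu$-monotone with $\mu>0$, and $F$ is maximal monotone, then $(\varphi+F)^{-1}$ is single-valued on $X$ and Lipschitz continuous with the constant $1/\mu$.

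We also need Dold's version of the Borsuk--Ulam theorem \cite{Dold}.

\begin{theorem}\label{thmDold}
Suppose that a nontrivial finite group acts freely on the spheres $S^m$ and $S^n$. If there is a continuous equivariant mapping from $S^m$ to $S^n$, then $m\le n$.
\end{theorem}

Let $H$ be an infinite-dimensional complex Hilbert space. A continuous complex function $\pi$ on its unit sphere has the \emph{weight} $q\in\mathbb Z$ if $\pi(\zeta v)=\zeta^q\pi(v)$ for all unit vectors $v$ and all $\zeta\in\mathbb C$ with $|\zeta|=1$.

\begin{lemma}\label{lemZero}
Finitely many functions with nonzero weights have a common zero on the unit sphere of $H$.
\end{lemma}

\begin{proof}
Let $\pi_1,\dots,\pi_N$ have the weights $q_1,\dots,q_N$, and take a prime $p>\max_i|q_i|$. The $p$-th roots of unity act freely, by scalar multiplication, on the unit sphere $S^{2N+1}$ of a subspace of $H$ of complex dimension $N+1$. They also act freely on $S^{2N-1}\subset\mathbb C^N$, with $\zeta$ multiplying the $i$-th coordinate by $\zeta^{q_i}$. If $\pi:=(\pi_1,\dots,\pi_N)$ had no zero, then $\pi/\|\pi\|$ would contradict Theorem~\ref{thmDold}.
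\end{proof}

\section{Local optimality of the Josephy--Newton method}

We begin with the order of convergence. Here one variable suffices, and $f$ can be prescribed, for instance as the shifted hyperbolic sine used in the experiments of \cite{RV}. In the following theorem, the linearization of $f+F$ at the solution is maximal monotone and strongly monotone, so it has a single-valued Lipschitz continuous inverse.

\begin{theorem}\label{thmLocal}
Let $f:\R\longrightarrow\R$ be twice continuously differentiable and not affine, with $f'>0$. Then there is a random maximal monotone mapping $F:\R\tto\R$ such that \eqref{eqGE} has a unique solution $\bx$ and the following holds. For each sequential linearization method, almost surely there is $\alpha>0$ such that
\[
|z_k-\bx|\ge\alpha^{2^k}\quad\text{for each}\quad k\in\N_0 .
\]
\end{theorem}

\begin{proof}
Find a nondegenerate compact interval $J$ and $L,m>0$ such that $f'\le L$ and $|f''|\ge m$ on $J$. Let $K:=L/m$, take $\nu_0\in\N$ such that $K4^{-\nu_0}$ is at most the length of $J$, and put
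\[
\nu_n:=2\nu_{n-1}+n=(\nu_0+2)2^n-n-2\quad\text{and}\quad\varepsilon_n:=K4^{-\nu_n}.
\]
Fix a closed interval $I_0\subset J$ of length $\varepsilon_0$. Given $I_{n-1}$, divide it into closed pieces of length $\varepsilon_n$ and let $I_n$ be one of them, chosen uniformly at random. Let $\bx$ be the common point of these intervals, and consider the nested rectangles $Q_n:=I_n\times f(I_n)$.

Define a curve $C\subset\R^2$ as follows. It comes horizontally from the left to the upper left corner of $Q_0$, and follows the segments joining the upper left corners of $Q_0,Q_1,\dots$ to the point $(\bx,f(\bx))$. It continues through the lower right corners in the reverse order and leaves $Q_0$ horizontally to the right. Along $C$, the first coordinate is nondecreasing, the second is nonincreasing, and their difference takes all real values. Hence $F(x):=\{-y:(x,y)\in C\}$ is maximal monotone. Since $f$ is increasing, $\bx$ is the only solution of \eqref{eqGE}.

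The solutions of \eqref{eqQuery} correspond to the points where the line $y=Ax+b$ meets $C$. The set $C\setminus Q_n$ depends only on $I_0,\dots,I_n$. Therefore, if the line misses $Q_n$, these intervals determine the solution set.

Fix $n$, $I_{n-1}$, and a line. Let $P$ be the number of pieces $I$ of $I_{n-1}$ such that the line meets $I\times f(I)$. Each such piece contains a point at which $|f(x)-Ax-b|\le L\varepsilon_n$. Suppose that $P\ge2r+3$ for some $r\in\N$. Then we can choose three of these points with consecutive distances at least $r\varepsilon_n$. The second divided difference of $f(x)-Ax-b$ at them has the absolute value at least $m/2$ and at most $2L\varepsilon_n/(r\varepsilon_n)^2$. Thus $r\le2\sqrt{K/\varepsilon_n}$, and so
\begin{equation}\label{eqCount}
P\le4\sqrt{K/\varepsilon_n}+4 .
\end{equation}

Now run the method while revealing $I_1,I_2,\dots$ one at a time. Before $I_n$ is revealed, one point $z_k$ and the line of round $k+1$ are \emph{pending}, and they are determined by $I_0,\dots,I_{n-1}$. At the start, $k=0$. Call $n$ \emph{bad} if the pending line meets $Q_n$ or $\dist(z_k,I_n)<\varepsilon_n$. In that case the same point and line remain pending. Otherwise $|z_k-\bx|\ge\varepsilon_n$, the answer in round $k+1$ is determined by $I_0,\dots,I_n$, and the next point and line become pending.

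At most four pieces are closer to $z_k$ than $\varepsilon_n$. By \eqref{eqCount} and $\varepsilon_n\le K$, the probability that $n$ is bad is at most
\[
12\sqrt{K/\varepsilon_n}\;\frac{\varepsilon_n}{\varepsilon_{n-1}}=12\cdot2^{2\nu_{n-1}-\nu_n}=12\cdot2^{-n}.
\]
So the number $B$ of bad indices is almost surely finite, and then
\[
|z_k-\bx|\ge\varepsilon_{k+1+B}\ge K\,4^{-(\nu_0+2)2^{B+1}2^k}\quad\text{for each}\quad k\in\N_0 .\qedhere
\]
\end{proof}

\begin{remark}
The distribution of $F$ does not depend on the method. Hence, for a given scheme, almost every $F$ satisfies the conclusion for all rational starting points at once. A scheme solving $m$ inclusions per iteration therefore cannot have local $R$-order greater than $2^m$ on this class. In particular, any order greater than two requires at least the two inclusions used by \eqref{eqHalley}. By Fubini's theorem, the result also holds for methods that depend measurably on a random seed.
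\end{remark}

\section{Semilocal optimality of the Josephy--Newton method}

In this section, we pass from the order to the error itself. Let $\kappa$ and $\eta$ be positive, and let
\begin{equation}\label{eqMajorant}
g(t):=\sum_{m=2}^dc_mt^m\quad\text{and}\quad h(t):=\kappa g(t)-t+\eta,
\end{equation}
where $d\ge2$, all $c_m\ge0$, and $c_d>0$. We assume that $h$ has a positive root and denote the smallest one by $\bar t$. The choice $g(t)=\frac\ell2t^2$ gives Kantorovich's majorant, and $g(t)=\frac{\ell_1}2t^2+\frac{\ell_2}6t^3$ gives the one used for Halley's method in \cite{LX,RV}. By convexity, $h'<0$ on $[0,\bar t)$, and the sequence
\[
t_0:=0,\qquad t_{k+1}:=t_k-h(t_k)/h'(t_k)
\]
increases strictly to $\bar t$. For $\theta\in(0,1]$, we denote by $\bar t^{\,\theta}$ and $t^\theta_k$ the same quantities with $(\kappa,\eta)$ replaced by $(\theta\kappa,\theta\eta)$. Finally, put
\[
E(t,s):=g(t+s)-g(t)-g'(t)s .
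\]

\begin{lemma}\label{lemScalar}
Let $\theta\in(0,1]$ and $\kappa_j\in[\theta\kappa,\kappa]$ for $j\in\N$. Then the system
\begin{equation}\label{eqChain}
s_1=\kappa_1\frac\eta\kappa,\qquad s_{j+1}=\kappa_{j+1}\big(g'(\sigma_j)s_{j+1}+E(\sigma_{j-1},s_j)\big)\quad\text{for}\quad j\in\N,
\end{equation}
where $\sigma_j:=s_1+\dots+s_j$ and $\sigma_0:=0$, has exactly one real solution, and
\[
t^\theta_j-t^\theta_{j-1}\le s_j\le t_j-t_{j-1}\quad\text{for each}\quad j\in\N .
\]
Moreover, $\bar t^{\,\theta}-t^\theta_k\to\bar t-t_k$ as $\theta\uparrow1$, for each $k\in\N_0$.
\end{lemma}

\begin{proof}
The definition of $t_j$ gives $h(t_j)=\kappa E(t_{j-1},t_j-t_{j-1})$, and so
\begin{equation}\label{eqIncrements}
t_1=\eta,\qquad t_{j+1}-t_j=\frac{\kappa E(t_{j-1},t_j-t_{j-1})}{1-\kappa g'(t_j)} .
\end{equation}
The same holds for $(t^\theta_j)$ with $\theta\eta$ and $\theta\kappa$. The bounds for $s_1$ are clear. If they hold for $s_1,\dots,s_j$, then $\kappa_{j+1}g'(\sigma_j)\le\kappa g'(t_j)<1$, and \eqref{eqChain} determines
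\[
s_{j+1}=\frac{\kappa_{j+1}E(\sigma_{j-1},s_j)}{1-\kappa_{j+1}g'(\sigma_j)} .
\]
The polynomials $g'$ and $E$ have nonnegative coefficients, so comparison with \eqref{eqIncrements} gives the bounds for $s_{j+1}$. By induction, $t^\theta_j-t^\theta_{j-1}\to t_j-t_{j-1}$ as $\theta\uparrow1$. Summing over $j>k$ and using dominated convergence, we get the last claim.
\end{proof}

We consider the following assumptions on \eqref{eqGE} and a point $x_0\in X$.
\begin{itemize}
\item[(A1)] The mapping $f$ is twice continuously differentiable, and $\|f''(x)\|\le g''(\|x-x_0\|)$ for each $x\in\ball_X[x_0,\bar t]$.
\item[(A2)] The inverse of $G:=f(x_0)+f'(x_0)(\cdot-x_0)+F$ is single-valued on $Y$ and Lipschitz continuous with the constant $\kappa$.
\item[(A3)] There is $y_0\in f(x_0)+F(x_0)$ such that $\kappa\|y_0\|\le\eta$.
\end{itemize}
Assumption (A2) implies metric regularity of $G$ with the constant $\kappa$ on arbitrary neighborhoods. A lower bound under (A2) is therefore also valid under the weaker regularity assumed in \cite{RV}.

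The upper bound is the Kantorovich theorem for generalized equations, see \cite{Josephy,CDPRV,FS}. We include its short proof in the form that we need.

\begin{proposition}\label{propUpper}
Under {\rm(A1)--(A3)}, the scheme \eqref{eqNewton} generates a unique sequence $(x_k)$. It converges to some $\bx\in S(F)$, and $\|x_k-\bx\|\le\bar t-t_k$ for each $k\in\N_0$.
\end{proposition}

\begin{proof}
We have $x_1=G^{-1}(0)$ and $x_0=G^{-1}(y_0)$, so $\|x_1-x_0\|\le t_1$. Suppose that $\|x_j-x_{j-1}\|\le t_j-t_{j-1}$ for $j\le k$. By (A1), $\|f'(x_k)-f'(x_0)\|\le g'(t_k)<1/\kappa$. By the contraction principle, the inverse of $G_k:=f(x_k)+f'(x_k)(\cdot-x_k)+F$ is single-valued on $Y$ and Lipschitz continuous with the constant $\kappa/(1-\kappa g'(t_k))$. The vector
\[
y_k:=f(x_k)-f(x_{k-1})-f'(x_{k-1})(x_k-x_{k-1})
\]
lies in $f(x_k)+F(x_k)=G_k(x_k)$, and $\|y_k\|\le E(t_{k-1},t_k-t_{k-1})$ by Taylor's formula. So $x_{k+1}=G_k^{-1}(0)$ satisfies $\|x_{k+1}-x_k\|\le t_{k+1}-t_k$ by \eqref{eqIncrements}. Hence $(x_k)$ has a limit $\bx$ with the stated bound. Since $y_k\to0$ and the graph of $F$ is closed by (A2), we have $\bx\in S(F)$.
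\end{proof}

We can now state the main result.

\begin{theorem}\label{thmMain}
For each majorant \eqref{eqMajorant}, there are separable Banach spaces $X$ and $Y$ and a polynomial mapping $f:X\longrightarrow Y$ of degree $d$, satisfying {\rm(A1)} with $x_0:=0$, with the following property. For each linearization method and each $\theta\in(0,1)$, there is $U\in\mathcal L(Y,X)$ such that
\begin{itemize}
\item[\rm(i)] the mapping $F:=U^{-1}$ satisfies {\rm(A2)}, and {\rm(A3)} holds with $y_0:=f(0)$;
\item[\rm(ii)] the generalized equation \eqref{eqGE} has exactly one solution $\bx$;
\item[\rm(iii)] $\|z_k-\bx\|\ge\bar t^{\,\theta}-t^\theta_k$ for each $k\in\N_0$.
\end{itemize}
Consequently, for this $f$ and each $k\in\N_0$,
\begin{equation}\label{eqMinimax}
\inf_{\rm methods}\ \sup_F\ \dist(z_k,S(F))=\bar t-t_k,
\end{equation}
where $F$ runs over the mappings satisfying {\rm(A2)} and {\rm(A3)}. The Josephy--Newton method attains the infimum for all $k$ simultaneously.
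\end{theorem}

\begin{proof}
\emph{Step 1: the mapping $f$.} Let $H$ be a separable infinite-dimensional complex Hilbert space, and let $H^{\otimes m}$ be its Hilbert tensor power over $\mathbb C$, with $H^{\otimes0}:=\mathbb C$. A \emph{word} is a sequence $w=(w_1,\dots,w_m)$ of positive integers whose length $|w|=m$ belongs to $\{0,2,3,\dots,d\}$. Define
\begin{align*}
X&:=\Big\{x=(x_j)_{j\in\N}:\ x_j\in H,\ \|x\|:=\sum_j\|x_j\|<\infty\Big\},\\
Y&:=\Big\{y=(y_w)_{w}:\ y_w\in H^{\otimes|w|},\ \|y\|:=\sum_w\|y_w\|<\infty\Big\},
\end{align*}
regarded as real Banach spaces. In this proof, $x_j$ denotes the $j$-th component of $x$. Put $c_0:=\eta/\kappa$ and
\[
f(x)_w:=-c_{|w|}\,x_{w_1}\otimes\dots\otimes x_{w_m},
\]
where the empty product is $1$. For $m\ge2$, the $m$-linear mapping that sends $(x^1,\dots,x^m)$ to $(x^1_{w_1}\otimes\dots\otimes x^m_{w_m})_{|w|=m}$ has norm one. Hence
\[
\|f''(x)\|\le\sum_{m=2}^dm(m-1)c_m\|x\|^{m-2}=g''(\|x\|),\qquad f'(0)=0,\qquad\kappa\|f(0)\|=\eta .
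\]

\emph{Step 2: a family of mappings $F$.} We assign a \emph{level} to each word. The empty word has level $1$. A nonempty word with the largest letter $n$ has level $n$ if this letter occurs once, and level $n+1$ if it occurs at least twice. The set $W_j$ of words of level $j$ is finite, and $W_1$ contains only the empty word.

Consider unit vectors $v_j\in H$ and numbers $\kappa_j\in[\theta\kappa,\kappa]$, $j\in\N$. Let $\hat v_j\in X$ have $v_j$ as its $j$-th component and zeros elsewhere. Put
\[
v_w:=v_{w_1}\otimes\dots\otimes v_{w_m},\qquad
\phi_j(y):=\sum_{w\in W_j}{\rm Re}\,\langle y_w,v_w\rangle,\qquad
Uy:=\sum_{j=1}^\infty\kappa_j\phi_j(y)\,\hat v_j .
\]
Note that $\phi_j$ depends only on $v_1,\dots,v_j$. Since the sets $W_j$ are disjoint, $\sum_j|\phi_j(y)|\le\|y\|$, and so $\|U\|\le\kappa$. For $F:=U^{-1}$ we have $G^{-1}(y)=U(y-f(0))$ and $0\in F(0)$. This proves (i).

The inclusion \eqref{eqGE} means that $x=-Uf(x)$. Equivalently, $x=\sum_js_j\hat v_j$ for an absolutely summable real sequence $(s_j)$ such that
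\[
s_j=\kappa_j\sum_{w\in W_j}c_{|w|}\,s_{w_1}\cdots s_{w_m}\quad\text{for each}\quad j\in\N .
\]
The sum of $c_{|w|}s_{w_1}\cdots s_{w_m}$ over all words with the largest letter $n$ equals $g(\sigma_n)-g(\sigma_{n-1})$. The words in which $n$ occurs once contribute $g'(\sigma_{n-1})s_n$, so the others contribute $E(\sigma_{n-1},s_n)$. Thus the system is exactly \eqref{eqChain}. Lemma~\ref{lemScalar} gives (ii) and
\begin{equation}\label{eqTail}
\bx=\sum_{j=1}^\infty s_j\hat v_j,\qquad\sum_{j>k}s_j\ge\bar t^{\,\theta}-t^\theta_k .
\end{equation}

Similarly, $x$ solves \eqref{eqQuery} if and only if $x=\sum_l\xi_l\hat v_l$ for an absolutely summable real sequence $(\xi_l)$ such that
\begin{equation}\label{eqLinear}
\xi_j+\kappa_j\Big(\phi_j(b)+\sum_l\xi_l\,\phi_j(A\hat v_l)\Big)=0\quad\text{for each}\quad j\in\N .
\end{equation}

\emph{Step 3: the choice of $v_n$ and $\kappa_n$.} We proceed by induction on $n$. Suppose that $v_j$ and $\kappa_j$ have been chosen for $j<n$ and that rounds $1,\dots,n-1$ have been answered. The method then determines $z_0,\dots,z_{n-1}$ and the finite set $\mathcal P_n$ of pairs selected in rounds $1,\dots,n$.

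We look for a unit vector $v_n$ satisfying the following conditions. In them, $(A,b)$ runs over $\mathcal P_n$, $w$ runs over the words with letters in $\{1,\dots,n\}$, and $r$ is the number of occurrences of $n$ in $w$.
\begin{itemize}
\item[(a)] If $r\ge1$, then $\langle b_w,v_w\rangle=0$ and $\langle(A\hat v_l)_w,v_w\rangle=0$ for each $l<n$.
\item[(b)] If $r\ne1$, then $\langle(A\hat v_n)_w,v_w\rangle=0$.
\item[(c)] $\langle v_n,(z_k)_n\rangle=0$ for each $k<n$.
\end{itemize}
These are finitely many equations. As functions of $v_n$, the expressions in (a) have the weight $-r\ne0$, and those in (c) have the weight $1$. In (b), the mapping $B:v_n\longmapsto(A\hat v_n)_w$ is real-linear and bounded. Write $B=B^++B^-$, where $B^\pm v:=\frac12(Bv\mp iB(iv))$. Then $B^+$ is complex-linear and $B^-$ is conjugate-linear. The functions $\langle B^\pm v_n,v_w\rangle$ have the weights $\pm1-r$, which are nonzero because $r\ne1$. Lemma~\ref{lemZero} thus provides $v_n$.

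The functional $\phi_n$ is now determined. Avoiding finitely many values, choose $\kappa_n\in[\theta\kappa,\kappa]$ such that
\begin{equation}\label{eqNonsingular}
1+\kappa_n\phi_n(A\hat v_n)\ne0\quad\text{for each}\quad(A,b)\in\mathcal P_n .
\end{equation}
We answer each pair $(A,b)$ of round $n$ with the set of all points $\sum_{l\le n}\xi_l\hat v_l$ whose coefficients, extended by zeros, satisfy the equations \eqref{eqLinear} with $j\le n$. This set depends only on the data already chosen, and the induction continues.

\emph{Step 4: the answers are correct.} Let $F$ be given by the whole sequences $(v_j)$ and $(\kappa_j)$. Fix a pair $(A,b)$ of round $k$, an index $j>k$, and a word $w\in W_j$. Its largest letter $n$ is $j$ or $j-1$. Hence $n\ge k$ and $(A,b)\in\mathcal P_n$. By (a), $\langle b_w,v_w\rangle=0$. We claim that also
\[
\langle(A\hat v_l)_w,v_w\rangle=0\quad\text{for each}\quad l\ne j .
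\]
If $l<n$, this is (a) at stage $n$. If $l=n$, then $n=j-1$, so $n$ occurs in $w$ at least twice, and (b) at stage $n$ applies. If $l>n$, then $l$ does not occur in $w$, and (b) at stage $l$ applies.

Summing over $w\in W_j$, we see that the $j$-th equation in \eqref{eqLinear} reads $(1+\kappa_j\phi_j(A\hat v_j))\xi_j=0$. By \eqref{eqNonsingular}, it is equivalent to $\xi_j=0$. As this holds for each $j>k$, the answer given in Step~3 is the entire solution set of \eqref{eqQuery}. So the points $z_k$ of Step~3 are those that the method produces for $F$.

Finally, (c) and \eqref{eqTail} yield
\[
\|z_k-\bx\|\ge\sum_{j>k}\|(z_k)_j-s_jv_j\|\ge\sum_{j>k}s_j\ge\bar t^{\,\theta}-t^\theta_k,
\]
which is (iii). Letting $\theta\uparrow1$ and using Lemma~\ref{lemScalar} and Proposition~\ref{propUpper}, we obtain \eqref{eqMinimax}.
\end{proof}

The graph of $F$ in Theorem~\ref{thmMain} is a linear subspace, so the bound is not caused by nonsmoothness. It applies to ordinary equations as well.

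\begin{proposition}
Let $X$, $Y$, and $f$ be as in Theorem~\ref{thmMain}. Consider the equations
\[
x+Uf(x)=0,\quad\text{where}\quad U\in\mathcal L(Y,X)\quad\text{and}\quad\|U\|\le\kappa .
\]
Among deterministic methods that use $U$ only by solving linear equations $(I+UA)x=-Ub$, the least worst-case distance to the solution set after $k$ rounds is $\bar t-t_k$. It is attained by Newton's method started at $0$.
\end{proposition}

\begin{proof}
For $F:=U^{-1}$, the two equations are \eqref{eqGE} and \eqref{eqQuery}, assumptions (A2) and (A3) hold, and \eqref{eqNewton} is Newton's method. Apply Theorem~\ref{thmMain}(iii) with $\theta\uparrow1$, and Proposition~\ref{propUpper}.
\end{proof}

\begin{remark}
Let $g(t)=\frac\ell2t^2$. Then $f$ is quadratic, so a Lipschitz condition on $f''$ or bounds on higher derivatives cannot lower the value \eqref{eqMinimax}. If $2\kappa\ell\eta=1$, this value is $2^{1-k}\eta$. If $2\kappa\ell\eta<1$, let $\hat t$ be the larger root of $h$ and $q:=\bar t/\hat t$. Then
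\[
\bar t-t_k=(\hat t-\bar t)\,\frac{q^{2^k}}{1-q^{2^k}} .
\]
With $2k$ inclusions the optimal exponent of $q$ is thus $4^k$. The scheme \eqref{eqHalley} gives only $3^k$, already on the scalar equation $h(t)=0$.
\end{remark}

\begin{remark}
For the same $g$, keep only the empty word and the words $(j,j)$, and replace the sums of norms in $X$ and $Y$ by Hilbert sums. The proof is unchanged, except that \eqref{eqChain} becomes $s_{j+1}=\kappa_{j+1}\frac\ell2s_j^2$ and the last estimate becomes $\|z_k-\bx\|\ge s_{k+1}$. Hence, in Hilbert spaces, the least worst-case error is at least $\frac2{\kappa\ell}\big(\frac{\kappa\ell\eta}2\big)^{2^k}$. By \eqref{eqIncrements}, the ratio of this number to $\bar t-t_k$ tends to one as $\eta\to0$, for each fixed $k$.
\end{remark}

\section{Global complexity of monotone generalized equations}

We now allow the starting point to be far from the solution. Let $X=Y$ be a Hilbert space and let $\mu$, $\ell$, and $R$ be positive. We assume the following.
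\begin{itemize}
\item[(B1)] The mapping $f$ is $\mu$-monotone and twice continuously differentiable, and $\|f''(x)\|\le\ell$ for each $x\in X$.
\item[(B2)] The mapping $F$ is maximal monotone, and the unique solution $\bx$ of \eqref{eqGE} lies in $\ball_X[x_0,R]$.
\end{itemize}
A linearization method is called \emph{monotone} if all its operators $A$ are strongly monotone. Each of its subproblems then has exactly one solution.

When evaluations of $f$ and $f'$ are counted, the optimal exponent for monotone problems with Lipschitz continuous $f'$ is known to be $2/5$ \cite{JY,Z1,Z2}. The new part of the next theorem is (i), which shows that complete knowledge of $f$ does not lower this exponent. Part (ii) is included to show that both terms of the lower bound are sharp.

\begin{theorem}\label{thmGlobal}
Let $Q:=\ell R/\mu\ge67$. For $\varepsilon\in(0,\frac\mu{2\ell}]$, put $\Lambda(\varepsilon):=\log_2\log_2\frac\mu{\ell\varepsilon}$.
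\begin{itemize}
\item[\rm(i)] Let $X:=l^2\times l^2$ and $x_0:=0$. There is $f$ satisfying {\rm(B1)} such that for each monotone linearization method there is $F$ satisfying {\rm(B2)} for which
\[
\|z_k-\bx\|\le\varepsilon\quad\text{implies}\quad k\ge\tfrac16Q^{2/5}-3+\Lambda(\varepsilon).
\]
\item[\rm(ii)] There are an absolute constant $C$ and a sequential monotone linearization method, using only $\mu$, $\ell$, $R$, and values of $f$ and $f'$, such that under {\rm(B1)} and {\rm(B2)},
\[
k\ge CQ^{2/5}+\Lambda(\varepsilon)\quad\text{implies}\quad\|z_k-\bx\|\le\varepsilon .
\]
\end{itemize}
\end{theorem}

\begin{proof}[Proof of {\rm(i)}]
Put
\[
T:=\lfloor(Q/67)^{2/5}\rfloor\ge1,\quad\lambda:=T\mu,\quad D:=\frac{3\lambda}\ell,\quad\omega:=\frac{2T}{2T+1},\quad a:=\frac{9TD}\omega .
\]
Let $m_j:=D$ for $j\le T+1$, let $m_{j+1}:=m_j^2/(8D)$ for $j\ge T+1$, and let $\varepsilon_j:=m_{j+1}/8$. Define
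\[
\psi(s):=\sqrt{D^2/2+s^2}-D/\sqrt2\quad\text{and}\quad\Psi(u):=(\psi(u_i))_{i\in\N}\quad\text{for}\quad u\in l^2 .
\]
The mapping $\Psi$ is nonexpansive and smooth, with $\|\Psi''(u)\|\le\sqrt2/D$. Hence
\[
f(u,v):=\mu(u,v)+\lambda\big(u,\ v-2\Psi(u)\big)
\]
is $\mu$-monotone by the Cauchy--Schwarz inequality, and $\|f''\|\le2\sqrt2\lambda/D\le\ell$.

Given indices $i_1<i_1'<i_2<i_2'<\dots$, consider the orthonormal vectors $p_j:=(e_{i_j}-e_{i_j'})/\sqrt2$ and $q_j:=(e_{i_j}+e_{i_j'})/\sqrt2$. Put
\[
N(v):=ap_1+\sum_{j=1}^\infty\big(\langle v,q_j\rangle-\varepsilon_j\big)_+\,p_{j+1}\quad\text{and}\quad F(u,v):=\lambda\big(u-2N(v),\ v\big).
\]
Since $N$ is nonexpansive, $F$ is continuous and monotone, hence maximal monotone. The same holds for the mappings $N_n$ and $F_n$ obtained by summing only over $j<n$. These depend only on the first $n$ pairs of indices.

\emph{The solution.} The point $\bx=(\bar u,\bar v)$ satisfies $\bar u=\omega N(\bar v)$ and $\bar v=\omega\Psi(\bar u)$. So $\bar u=\sum_js_jp_j$ with $s_j\ge0$. As $\psi$ is even, $\Psi(\bar u)=\sum_j\chi(s_j)q_j$, where $\chi(s):=\sqrt{D^2+s^2}-D$. Therefore
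\[
s_1=9TD\quad\text{and}\quad s_{j+1}=\omega\big(\omega\chi(s_j)-\varepsilon_j\big)_+ .
\]
Since $\chi(s)\le s$ for $s\ge0$, we get $s_{j+1}\le\omega s_j$ and $\|\bx\|^2\le2s_1^2/(1-\omega)\le6Ts_1^2$. Thus $\|\bx\|\le27\sqrt6\,T^{5/2}\mu/\ell\le R$, and (B2) holds.

We claim that $s_j\ge m_j$ for each $j\in\N$. From $\chi(s)\ge s-D$ we get $s_{j+1}\ge\omega^2s_j-2D$. Since $\omega^{2T}\ge1/3$, it follows that $s_j\ge3TD-2TD\ge D$ for $j\le T+1$. Further, $\chi$ increases on $[0,\infty)$, $\chi(s)\ge s^2/(3D)$ on $[0,D]$, and $\omega^2\ge4/9$. So for $j\ge T+1$, induction gives
\[
s_{j+1}\ge\frac{4m_j^2}{27D}-\varepsilon_j=\Big(\frac{32}{27}-\frac18\Big)m_{j+1}\ge m_{j+1}.
\]

\emph{The choice of the indices.} Suppose that $n-1$ pairs of indices have been chosen and $n-1$ rounds have been answered. We shall answer round $n$ with the solutions of \eqref{eqQuery} for $F_n$. We claim that $i_n$ and $i_n'$ can be chosen so that
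\begin{itemize}
\item[(a)] $\langle v,q_n\rangle\le\varepsilon_n$ for each answer $(u,v)$ in rounds $1,\dots,n$;
\item[(b)] $\langle z_k,(p_n,0)\rangle\le\varepsilon_n$ for each $k<n$.
\end{itemize}
The vectors $p_n$ and $q_n$ tend weakly to zero as $i_n\to\infty$. This settles (b), and also (a) for the earlier rounds.

Let $(A,b)$ be a pair of round $n$. Its answer satisfies
\[
(u,v)=(A+\lambda I)^{-1}\big(2\lambda(N_n(v),0)-b\big),\quad\text{and so}\quad v=BN_n(v)+c,
\]
where $B\in\mathcal L(l^2,l^2)$ and $c\in l^2$ do not depend on $i_n$ and $i_n'$. The operator $B$ is an off-diagonal block of $2\lambda(A+\lambda I)^{-1}-I=(\lambda I-A)(\lambda I+A)^{-1}$. Since $A$ is bounded and strongly monotone, $\|B\|<1$. From $\|N_n(v)\|\le a+\|v\|$ we get $\|N_n(v)\|\le M:=(a+\|c\|)/(1-\|B\|)$. As $N_n(v)$ lies in the span of $p_1,\dots,p_n$,
\[
|\langle v,q_n\rangle|\le|\langle c,q_n\rangle|+M\sum_{j<n}|\langle Bp_j,q_n\rangle|+M|\langle Bp_n,q_n\rangle| .
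\]
All terms but the last tend to zero as $i_n\to\infty$. With $i:=i_n$ and $i':=i_n'$, we have
\[
2\langle Bp_n,q_n\rangle=\langle Be_i,e_i\rangle-\langle Be_{i'},e_{i'}\rangle+\langle(B-B^*)e_i,e_{i'}\rangle .
\]
Take an infinite set of indices along which $\langle Be_i,e_i\rangle$ converges for each of the finitely many operators $B$ of round $n$. Choosing in this set first $i$ and then $i'$ sufficiently large, we make the last expression arbitrarily small. The claim follows.

Let $F$ be given by all the chosen indices. If $(u,v)$ is an answer in round $k$, then (a) gives $\langle v,q_j\rangle\le\varepsilon_j$ for each $j\ge k$. Hence $F(u,v)=F_k(u,v)$, and the answer is the unique solution of \eqref{eqQuery} for $F$. We have $m_{k+1}=8D\cdot8^{-2^{k-T}}$ for $k\ge T$, and $D\ge3\mu/\ell$. So (b) implies that
\[
\|z_k-\bx\|\ge s_{k+1}-\varepsilon_{k+1}\ge\tfrac78m_{k+1}\ge\frac\mu\ell\,8^{-2^{k-T}}\quad\text{for each}\quad k\in\N_0 .
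\]
If the left side is at most $\varepsilon$, then $k\ge T-\log_23+\Lambda(\varepsilon)$. It remains to note that $T\ge\frac16Q^{2/5}-1$.
\end{proof}

For (ii) we need an inner loop. Its second phase is the damped Newton method with the step size of \cite{PT}.

\begin{lemma}\label{lemInner}
Let $\varphi:X\longrightarrow X$ be $1$-monotone and twice continuously differentiable with $\|\varphi''\|\le L$, where $L>0$. Let $\Phi:X\tto X$ be maximal monotone and let $u\in X$. Then one can find $x\in X$ and $r\in\varphi(x)+\Phi(x)$ with $\|r\|\le\frac12\|x-u\|$ by solving at most $C_0(1+L^2\|x-u\|^2)$ strongly monotone linearized inclusions for $\Phi$, where $C_0$ is an absolute constant.
\end{lemma}

\begin{proof}
Let $x^*:=(\varphi+\Phi)^{-1}(0)$ and $\delta:=\|x^*-u\|$. For $\nu=1,2,\dots$, solve
\[
0\in\varphi(u)+\big(\varphi'(u)+(\nu-1)I\big)(x-u)+\Phi(x),
\]
until $L\|x-u\|\le\nu$. The mapping on the right is $\nu$-monotone, and its value at $x^*$ contains a vector of norm at most $\frac L2\delta^2+(\nu-1)\delta$. So $\|x-u\|\le2\delta+L\delta^2/(2\nu)$, and the test is passed whenever $\nu\ge3L\delta$. The final $\nu$ is therefore at most $3L\delta+1$. Put
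\[
r:=\varphi(x)-\varphi(u)-\big(\varphi'(u)+(\nu-1)I\big)(x-u)\in\varphi(x)+\Phi(x).
\]
If $\nu=1$, then $\|r\|\le\frac L2\|x-u\|^2\le\frac12\|x-u\|$, and we stop.

Otherwise $3L\delta>1$ and $\rho:=L\|r\|\le\frac32\nu^2$. While $\rho>1/9$, let $s:=\min\{1,1/\rho\}$, solve
\[
(1-s)r\in\varphi(x)+\varphi'(x)(x^+-x)+\Phi(x^+),
\]
and replace $(x,r)$ by $(x^+,r^+)$, where $r^+:=(1-s)r+\varphi(x^+)-\varphi(x)-\varphi'(x)(x^+-x)$. Since $\|x^+-x\|\le s\|r\|$, the new value of $\rho$ is at most $\rho-\frac12$ if $\rho\ge1$, and at most $\rho^2/2$ otherwise. The loop thus ends after at most $3\nu^2+3$ steps.

At that point $\|x-x^*\|\le\|r\|\le\delta/3$, and so $\|x-u\|\ge\frac23\delta\ge2\|r\|$. We have solved at most $7\nu^2$ inclusions, and $\nu\le\frac92L\|x-u\|+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmGlobal}{\rm(ii)}]
The outer loop and its potential follow the anchored extrapolation technique of \cite{LK,JY}. We may assume that $x_0=0$. Put
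\[
\sigma_k:=\frac{k^{5/2}}{\ell R},\qquad\tau_k:=\sigma_k-\sigma_{k-1},\qquad\beta_k:=\frac{\tau_k}{\sigma_k},\qquad P_0:=0 .
\]
For $k\in\N$, let $u_k:=(1-\beta_k)x_{k-1}-\beta_kP_{k-1}$ and apply Lemma~\ref{lemInner} with
\[
\varphi(x):=\tau_kf(x)-\beta_kP_{k-1}+x-u_k,\qquad\Phi:=\tau_kF,\qquad L:=\tau_k\ell,\qquad u:=u_k .
\]
We obtain $x_k$ and $y_k\in f(x_k)+F(x_k)$ such that $P_k:=\sigma_ky_k$ and $d_k:=x_k-u_k$ satisfy
\[
\|\beta_k(P_k-P_{k-1})+d_k\|\le\tfrac12\|d_k\| .
\]

Let $V_k:=\frac12\|P_k\|^2+\langle P_k,x_k\rangle$. Monotonicity gives $\langle(1-\beta_k)P_k-P_{k-1},x_k-x_{k-1}\rangle\ge0$; for $k=1$ the first factor is zero. Adding this quantity, divided by $\beta_k$, to $V_k-V_{k-1}$, we get
\begin{align*}
V_k-V_{k-1}&\le\tfrac12\|P_k\|^2-\tfrac12\|P_{k-1}\|^2+\beta_k^{-1}\langle P_k-P_{k-1},\,d_k-\beta_kP_{k-1}\rangle\\
&=\frac{\|\beta_k(P_k-P_{k-1})+d_k\|^2-\|d_k\|^2}{2\beta_k^2}\le-\frac{3\|d_k\|^2}{8\beta_k^2}.
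\end{align*}
On the other hand, $\langle P_k,x_k-\bx\rangle\ge0$, so $V_k\ge\frac12\|P_k\|^2-R\|P_k\|\ge-R^2/2$. Since $V_0=0$, it follows that
\[
\|P_k\|\le2R\quad\text{and}\quad\sum_k\|d_k\|^2/\beta_k^2\le\tfrac43R^2 .
\]
As $\tau_k\ell\beta_k\le\frac{25}4\sqrt k/R$, we have $\sum_{k\le n}(\tau_k\ell\|d_k\|)^2\le53n$. By Lemma~\ref{lemInner}, $n$ outer steps take at most $54C_0n$ inclusions. For $n:=\lceil(4Q)^{2/5}\rceil$,
\[
\|x_n-\bx\|\le\frac{\|y_n\|}\mu\le\frac{2\ell R^2}{\mu n^{5/2}}\le\frac R2 .
\]

Restart from $x_n$ with $R/2$ in place of $R$, and repeat until the radius is at most $\mu/\ell$. The bounds on the cost of the stages decrease geometrically, so their sum is $O(Q^{2/5})$. Then switch to \eqref{eqNewton}. By strong monotonicity, a Josephy--Newton step from $x$ to $x^+$ satisfies $\|x^+-\bx\|\le\frac\ell{2\mu}\|x-\bx\|^2$. After $i$ such steps the error is at most $\frac{2\mu}\ell2^{-2^i}$, which does not exceed $\varepsilon$ when $i\ge\Lambda(\varepsilon)+1$.
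\end{proof}

\section{Conclusion}

When work is measured in linearized inclusions, the Josephy--Newton method cannot be improved in the worst case under Kantorovich-type assumptions. Its classical error bound is the exact minimax error at every step, even against methods that know $f$ completely and work in parallel (Theorem~\ref{thmMain}). Order two per inclusion is the limit already on the real line (Theorem~\ref{thmLocal}), so a third-order scheme such as the Josephy--Halley method needs both of its inclusions. For strongly monotone problems, first derivatives suffice to reach the optimal global complexity (Theorem~\ref{thmGlobal}). Higher-order schemes may still gain by saving evaluations of $f$, by making individual subproblems cheaper, or by using further structure of $F$.

The lower bounds in Sections~4 and~5 concern deterministic methods and use infinite-dimensional spaces. Their randomized counterparts, and the exact value of the minimax error in Hilbert spaces, are not settled here.

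\end{document}
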